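# More Links, Slower Spread in Controlled Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the spread of a novel state responds to the addition of links, in the controlled evolutionary dynamics of Zino, Como, and Fagnani. Let $\beta$ be the probability that the novel state wins a conflict, and let the control be constant. Adding or strengthening links never increases the expected spreading time if $\beta=1$, and increases it by a factor of at most $1+\ln n$ on $n$ nodes if $\beta=1/2$. We prove that, for every fixed $\beta$ strictly in between, the worst factor over weighted networks is of order at least $\sqrt{n/\ln n}$ and at most $\sqrt n$. A polynomial slowdown also occurs on unweighted graphs. The upper bound follows from an energy identity that ties the spreading time to the effective resistance. The same identity yields a guarantee for every connected weighted network, every fixed $\beta>1/2$, and every control policy that reseeds the novel state upon extinction. Apart from the seeding time and logarithmic factors, the expected spreading time is at most of order $1/\sqrt{\kappa\lambda}$, where $\kappa$ is the minimum cut and $\lambda$ the spectral gap. Conductance estimates give $1/\lambda$.

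## I. Introduction

Evolutionary dynamics on graphs [1] describe a novel species, or technology, that competes with an established one through pairwise interactions. Zino, Como, and Fagnani [2] proposed a link-based version in which an exogenous control introduces the novel state. They bounded the time needed to replace the original state in terms of the sizes of the cuts of the network. The other topological upper bounds known to us are also isoperimetric. They include the one for the Moran process on regular graphs in [3] and the one for a synchronous biased voter model in [4].

The conductance bound in [2] can only improve when links are added. Moreover, [2] proves that the process is monotone in the initial condition and in the probability $\beta$ that the novel state wins a conflict. In this paper, we ask about the remaining parameter, the weight matrix: *can new links slow down the spread, and by how much?*

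Effects of this kind are named after Braess [5]. They are known in many network systems [6], including random walks [7]. In the present model there is little room for them at either end of the range of $\beta$. Under a constant control, the slowdown factor on $n$ nodes is at most $1$ for $\beta=1$ and at most $1+\ln n$ for $\beta=1/2$.

Our main contribution is to show that the intermediate regime is very different. For every fixed $\beta\in(1/2,1)$, Theorem 3 places the worst slowdown factor, over weighted networks and constant controls, between constant multiples of
$$\sqrt{n/\ln n}\qquad\text{and}\qquad\sqrt n .$$
In our example, the new links attach a fast backbone to many slow nodes, which keep restoring the original state on it. A related mechanism makes the biased voter model die out locally on infinite regular trees when the bias is small [8].

To prove that nothing worse can happen, we establish two general performance guarantees for $\beta>1/2$.

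The first one, Theorem 1, concerns constant controls. It places the expected spreading time between $R/\beta$ and $O(R\sqrt n)$, where $R$ is the largest effective resistance between a node and the controller. The lower bound is essentially the first-passage inequality of Lyons, Pemantle, and Peres [9]. We prove the upper bound and show that its order is attained.

The second one, Theorem 2, covers open-loop and feedback policies that reseed the novel state at a rate bounded away from zero when it is extinct. It implies that the expected spreading time is, apart from the seeding time,
$$O\left(\ln n\,\sqrt{\frac{\ln(2+\kappa/\lambda)}{\kappa\lambda}}\right),$$
where $\kappa$ is the weight of a minimum cut and $\lambda\le2\kappa$ is the spectral gap. In terms of the gap, the isoperimetric bounds give $O(\ln n/\lambda)$. Hence, in units of $1/\kappa$ and up to logarithms, an advantaged state spreads within the square root of the relaxation time, on every network. A square root of the gap is classical for the diameter of a graph [10]. Our example shows, however, that short and heavy paths do not by themselves imply fast spread.

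Technically, we study the vector of the times spent by the nodes in the original state. It plays the role of the odometer in aggregation models [11]. Its Dirichlet energy satisfies an exact identity whose right-hand side is a noise term, and the two guarantees correspond to two estimates of this term. The second estimate combines the method of mixtures [12] with the description of a cut through a random spanning tree, an idea used in [13], [14].

Section II recalls the model. Section III proves the two guarantees. Section IV studies the addition of links, and Section V concludes. The Appendix contains two technical proofs.

### A. Notation

The all-$0$ and all-$1$ vectors are $\mathbf 0$ and $\mathbf 1$, and $\delta^{(i)}$ is the $i$th unit vector. Inequalities between vectors, or between weight matrices, are entrywise. For a vector $v$ and a set $S$, we write $v_S=\sum_{i\in S}v_i$. The Euclidean norm is $\|\cdot\|$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\beta$.

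## II. The Model

**Network.** Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a connected undirected graph with $n\ge2$ nodes and a symmetric nonnegative weight matrix $W$ with zero diagonal. Its Laplacian is $L=\mathrm{diag}(W\mathbf 1)-W$, and $\lambda$ is the second smallest eigenvalue of $L$. We put
$$\zeta(S)=\sum_{i\in S,\,j\notin S}W_{ij},\qquad \phi(a)=\min_{|S|=a}\zeta(S),\qquad \kappa=\min_{0<a<n}\phi(a).$$

**Dynamics.** Node $i$ is in the original state, $X_i(t)=0$, or in the novel state, $X_i(t)=1$. Link $\{i,j\}$ is activated at rate $W_{ij}$. Both endpoints then take the larger of their two states with probability $\beta$, and the smaller one otherwise. In addition, the control sets node $i$ to $1$ at rate $U_i(t)$. Thus, in configuration $x$, node $i$ changes state at rate
$$\beta(Wx)_i+U_i(t)\quad\text{if }x_i=0,\qquad (1-\beta)\big(W(\mathbf 1-x)\big)_i\quad\text{if }x_i=1. \tag{1}$$
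The control is either open-loop (a locally integrable function of time) or feedback (a function of $X(t)$). It is *constant* if $U(t)=u$ for all $t$. Except in Proposition 3, we assume $1/2<\beta\le1$, and we write
$$s=2\beta-1,\qquad \rho=(1-\beta)/\beta .$$

**Performance.** The spreading time is $T=\inf\{t:X(t)=\mathbf 1\}$ and the control cost is $J=\int_0^T\mathbf 1^\top U(t)\,dt$. A subscript on $\mathbb E$ indicates the initial configuration. For a constant control $u\ne\mathbf 0$, we put
$$\tau_\beta(W,u)=\mathbb E_{\mathbf 0}[T].$$

We also use the number of novel nodes $A(t)=\mathbf 1^\top X(t)$ and the boundary $B(t)=X(t)^\top W(\mathbf 1-X(t))$. Without control, $A(t)$ jumps at rate $B(t)$, and each jump is upward with probability $\beta$.

We need one estimate from [2, Proposition 1]. Suppose that $\mathbf 1^\top U(t)\ge\upsilon>0$ whenever $X(t)=\mathbf 0$. Then the total time $T_a$ spent by $A(t)$ at level $a$ satisfies
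$$\mathbb E_{\mathbf 0}[T_0]\le\frac{\beta}{s\upsilon},\qquad \mathbb E_{\mathbf 0}[T_a]\le\frac1{s\,\phi(a)},\quad 0<a<n. \tag{2}$$
Summing (2) over $a$ gives the conductance bound of [2].

## III. General Performance Analysis

### A. An Energy Identity

In this subsection the control is a constant $u\geq\mathbf 0$, possibly zero, and the initial configuration is arbitrary. Let $z(t)=\mathbf 1-X(t)$, and let $Z(t)$ be the set of nodes in state $0$. Define
$$L_u=L+\frac{\mathrm{diag}(u)}{\beta},\qquad \sigma(t)=\int_0^tz(r)\,dr,\qquad N(t)=z(t)-z(0)+\tfrac12L_u\sigma(t).$$

Put $b_i=|(L_uz)_i|$. If $z_i=1$, then $(L_uz)_i=b_i$, and by (1) node $i$ changes state at rate $\beta b_i$. If $z_i=0$, then $(L_uz)_i=-b_i$, and the rate is $(1-\beta)b_i$. In both cases the drift of $z_i$ is
$$-\tfrac12(L_uz)_i-\tfrac s2\,b_i. \tag{3}$$
Consequently, $M(t)=N(t)+\frac s2\int_0^tb(r)\,dr$ is a martingale, and $N(t)\le M(t)$.

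**Lemma 1.** *For every $t\ge0$,*
$$\sigma(t)^\top L_u\sigma(t)+4\int_0^t|Z(r)\setminus Z(0)|\,dr=4\int_0^tz(r)^\top N(r)\,dr. \tag{4}$$
*Moreover, $\exp(sN_Y(t))$ is a supermartingale for every fixed $Y\subseteq\mathcal V$.*

*Proof.* The derivative of $\sigma^\top L_u\sigma$ is
$$2z^\top L_u\sigma=4z^\top N-4z^\top\big(z-z(0)\big),$$
and $z^\top(z-z(0))=|Z\setminus Z(0)|$. Integration gives (4).

The process $\exp(sN_Y)$ is bounded on bounded time intervals. Its drift is $\exp(sN_Y)\sum_{i\in Y}b_ic_i/2$, where
$$c_i=\begin{cases}s-(1+s)(1-e^{-s})=(1+s)e^{-s}-1&\text{if }z_i=1,\\ -s+(1-s)(e^{s}-1)=(1-s)e^{s}-1&\text{if }z_i=0.\end{cases}$$
Both values are nonpositive. ∎

### B. Performance Guarantees from the Effective Resistance

For $u\ne\mathbf 0$ the matrix $L_u$ is positive definite, and we define
$$R=\max_{i\in\mathcal V}\,(L_u^{-1})_{ii}.$$
If the controller is viewed as a stubborn node linked to each $i$ with weight $u_i/\beta$, as in [2, Remark 2], then $R$ is the largest effective resistance between a node and the controller. Increasing $W$ or $u$ increases the quadratic form of $L_u$, so it cannot increase $R$.

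**Proposition 1.** *Let $u\neq\mathbf 0$ be constant and let $|Z(0)|=m$. Then*
$$\mathbb E\big[\max_i\sigma_i(\infty)\big]\le4R\sqrt{m/s}, \tag{5}$$
$$\mathbb E\int_0^\infty|Z(t)|\,dt\le F(m):=\frac{4Rm^{3/2}}{\sqrt s}+\frac{Rm}{s}. \tag{6}$$

*Proof.* The total jump rate is $B+u^\top z$, and the drift of $A$ is $sB+u^\top z\ge s(B+u^\top z)$. Hence the expected total number of jumps is at most $m/s$. No two nodes jump together, so the entries of $M$ are orthogonal martingales. Also, $\mathbb E[M_i(t)^2]$ is the expected number of jumps of node $i$ by time $t$. Therefore
$$\mathbb E\big[M(t)^\top L_u^{-1}M(t)\big]\le\mu^2,\qquad \mu:=\sqrt{Rm/s}.$$

Let $\xi=(\mathbb E[\sigma(t)^\top L_u\sigma(t)])^{1/2}$. By $N\le M$, the martingale property, and the Cauchy–Schwarz inequality,
$$\mathbb E\int_0^tz^\top N\,dr\le\mathbb E\int_0^tz(r)^\top M(r)\,dr=\mathbb E\big[\sigma(t)^\top M(t)\big]\le\xi\mu .$$
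Identity (4) now gives
$$\xi^2+4\,\mathbb E\int_0^t|Z(r)\setminus Z(0)|\,dr\le4\xi\mu .$$
It follows that $\xi\le4\mu$, and that the expected integral is at most $\xi\mu-\xi^2/4\le\mu^2$.

Since $\sigma_i^2\le(L_u^{-1})_{ii}\,\sigma^\top L_u\sigma$, letting $t\to\infty$ proves (5). For (6), bound the contribution of the $m$ nodes in $Z(0)$ by (5), and that of the other nodes by $\mu^2$. ∎

**Theorem 1.** *For every connected weighted graph, every $\beta\in(1/2,1]$, and every constant control $u\ne\mathbf 0$,*
$$\frac R\beta\le\tau_\beta(W,u)\le R\left(12\sqrt{\frac ns}+\frac{1+\ln n}{s}\right). \tag{7}$$

*Proof.* Let $\mathcal L$ be the generator of $X(t)$, and let $\Phi(x)=\mathbb E_x\int_0^\infty|Z(t)|\,dt$. Then $\mathcal L\Phi=-|Z|$, and $\Phi\le F(|Z|)$ by (6). The function
$$g(y)=\int_0^y\frac{dy'}{\max\{1,F^{-1}(y')\}}$$
is increasing and concave. Hence $\mathcal L(g\circ\Phi)\le g'(\Phi)\,\mathcal L\Phi\le-1$ in every configuration other than $\mathbf 1$. Dynkin's formula yields
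$$\mathbb E_{\mathbf 0}[T]\le g(F(n))=F(1)+\int_1^n\frac{F'(m)}m\,dm=\frac{R\,(12\sqrt n-8)}{\sqrt s}+\frac{R\,(1+\ln n)}s .$$

The lower bound can be deduced from [9], but we include a direct proof. Choose a node $v$ attaining $R$ and put $h=L_u^{-1}\delta^{(v)}$, so that $h_v=R$. Let
$$H(t)=\max\big(\{0\}\cup\{h_i:X_i(t)=1\}\big),\qquad \Omega=\{j:h_j>H(t)\}.$$
All nodes of $\Omega$ are in state $0$, and only their jumps can increase $H$. So the drift of $H$ is at most
$$\sum_{j\in\Omega}\big(\beta(WX)_j+u_j\big)(h_j-H)\le\sum_{j\in\Omega}\Big(\beta\sum_{i\notin\Omega}W_{ij}(h_j-h_i)+u_jh_j\Big)=\beta\,(L_uh)_\Omega\le\beta .$$
We have $H(0)=0$, and $H\ge R$ when $v$ first takes state $1$. The time at which this happens is at most $\sigma_v(\infty)\le T$. Thus
$$R/\beta\le\mathbb E_{\mathbf 0}[\sigma_v(\infty)]\le\tau_\beta(W,u), \tag{8}$$
which completes the proof. ∎

**Remark 1.** Consider the complete binary tree with unit weights and a unit control at the root. Initial segments of a depth-first order give $\phi(a)\le\log_2(n+1)$. The conductance bound is therefore of order at least $n/\ln n$, whereas (7) gives $O(\sqrt n\ln n)$.

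### C. Performance Guarantees from the Spectral Gap

We now estimate the right-hand side of (4) in a different way. By Lemma 1, $N_Y$ is unlikely to become large for any fixed set $Y$. However, (4) involves the random set $Z(r)$. The following lemma shows that the price of choosing a set after seeing the noise is essentially proportional to its boundary. It is proved in Appendix A.

**Lemma 2.** *For every $\varepsilon\in(0,1/2]$, there is a probability distribution $\pi$ on the subsets of $\mathcal V$ such that, for all $v\in\mathbb R^n$ and all $S\notin\{\emptyset,\mathcal V\}$,*
$$v_S\le\ln\sum_Y\pi(Y)e^{v_Y}+\frac{6\,\zeta(S)}\kappa\ln\frac1\varepsilon+\varepsilon\big(\|v\|_1+2|S|\big). \tag{9}$$

Our result is expressed through a version of the spectral profile of [15].

**Definition 1.** For $a\ge1$, let $\Lambda(a)$ be the infimum of
$$\frac{h^\top Lh}{\|h\|^2-(\mathbf 1^\top h)^2/n}$$
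over nonconstant vectors $h$ with at most $a$ nonzero entries. For $y>0$, let
$$\Psi(y)=\frac1s\sqrt{\frac{\ell(y)}{\kappa y}}+\frac{\ell(y)}{s^2\kappa},\qquad \ell(y)=\ln\Big(\frac2s+\frac\kappa y\Big).$$

Both $\Lambda$ and $\Psi$ are nonincreasing, and $\Lambda(a)=\lambda$ for $a\ge n$.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Consider the dynamics without control, and suppose that $m=\min\{A(0),n-A(0)\}\ge1$. Put $d=\lfloor m/10\rfloor+1$, and let $\theta$ be the first time at which $|A(t)-A(0)|=d$. Then, with probability at least $1/4$,*
$$A(\theta)=A(0)+d\qquad\text{and}\qquad\theta\le C_0\,\Psi(\Lambda(2m)).$$

*Proof.* Write $\Lambda=\Lambda(2m)$ and choose $\varepsilon=\min\{s/280,\sqrt{\Lambda/\kappa}\}$, so that $\ln(1/\varepsilon)\le9\,\ell(\Lambda)$. Let $\pi$ be given by Lemma 2.

If $|Z(0)|=m$, put
$$S(r)=Z(r),\qquad \mathcal M(r)=\sum_Y\pi(Y)\,e^{sN_Y(r)}.$$
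Otherwise, put
$$S(r)=\mathcal V\setminus Z(r),\qquad \mathcal M(r)=\sum_Y\pi(Y)\,e^{sN_{\mathcal V\setminus Y}(r)}.$$
In both cases $|S(0)|=m$. For $r<\theta$ we have $0.9m\le|S(r)|\le1.1m$ and $B(r)=\zeta(S(r))\ge\kappa$.

Apply (9) to $S(r)$, with $v=sN(r)$ in the first case and $v=-sN(r)$ in the second. In the second case, also add $sN_{\mathcal V}(r)$ to both sides. Either way, for $r<\theta$,
$$s\,z(r)^\top N(r)\le\ln\mathcal M(r)+\frac{6B(r)}\kappa\ln\frac1\varepsilon+\varepsilon\big(s\|N(r)\|_1+2.2m\big). \tag{10}$$

*A likely event.* The jumps of $A$ form a random walk biased upward, so $A(\theta)=A(0)+d$ with probability at least $1/2$. By Lemma 1, $\mathcal M$ is a nonnegative supermartingale started at $1$, so it ever exceeds $8$ with probability at most $1/8$. Optional stopping gives $s\,\mathbb E\int_0^\theta B\,dr\le d\le m$, to which we apply Markov's inequality. Hence, with probability at least $1/4$,
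$$A(\theta)=A(0)+d,\qquad\sup_r\mathcal M(r)\le8,\qquad\int_0^\theta B(r)\,dr\le\frac{8m}s. \tag{11}$$
We bound $\theta$ deterministically on this event.

*Upper bound on the energy.* Since $\|Lz\|_1=2B$, we have $\|N(r)\|_1\le2.1m+8m/s$ for $r<\theta$. Also, $\ln8\le3\,(B(r)/\kappa)\ln(1/\varepsilon)$. The right-hand side of (10) is therefore at most $9\,(B(r)/\kappa)\ln(1/\varepsilon)+14\varepsilon m$. Integrating and using (4) and (11), we obtain
$$\sigma(\theta)^\top L\sigma(\theta)+4\int_0^\theta|Z(r)\setminus Z(0)|\,dr\le m\left(\frac{288\ln(1/\varepsilon)}{s^2\kappa}+\frac{56\,\varepsilon\theta}s\right). \tag{12}$$

*Lower bound on the energy.* Let $g_i$ be the time spent by node $i$ in $S(r)$ during $[0,\theta]$. The vector $g$ is either $\sigma(\theta)$ or $\theta\mathbf 1-\sigma(\theta)$, so $g^\top Lg=\sigma(\theta)^\top L\sigma(\theta)$. The set $Z(r)\setminus Z(0)$ is either $S(r)\setminus S(0)$ or $S(0)\setminus S(r)$. It thus has at least $0.9m-|S(r)\cap S(0)|$ elements, and
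$$\int_0^\theta|Z(r)\setminus Z(0)|\,dr\ge0.9\,m\theta-g_{S(0)}.$$

If $g_{S(0)}\le0.8\,m\theta$, the left-hand side of (12) is at least $0.4\,m\theta$. Since $56\varepsilon/s\le0.2$, we get
$$\theta\le\frac{1440\ln(1/\varepsilon)}{s^2\kappa}.$$

If $g_{S(0)}>0.8\,m\theta$, define $h_i=\max\{g_i-0.7\theta,0\}$. Then $h_{S(0)}\ge0.1\,m\theta$, which gives $\|h\|^2\ge m\theta^2/100$. Since $\mathbf 1^\top g\le1.1\,m\theta$, the vector $h$ has at most $1.6m\le0.8n$ nonzero entries. In particular, $(\mathbf 1^\top h)^2/n\le0.8\|h\|^2$. Truncation does not increase differences along links, so
$$g^\top Lg\ge h^\top Lh\ge\Lambda m\theta^2/500 .$$
Put $y=s\theta\sqrt{\kappa\Lambda}$. From (12) and $\varepsilon\le\sqrt{\Lambda/\kappa}$, we get
$$y^2/500\le288\ln(1/\varepsilon)+56y .$$
Thus $y$ is at most an absolute constant times $\sqrt{\ln(1/\varepsilon)}$.

In both cases $\theta\le C_0\Psi(\Lambda)$ for an absolute constant $C_0$. ∎

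**Theorem 2.** *Let $\beta\in(1/2,1]$. Consider any connected weighted graph and any open-loop or feedback policy such that $\mathbf 1^\top U(t)\ge\upsilon>0$ whenever $X(t)=\mathbf 0$. Then*
$$\mathbb E_{\mathbf 0}[T]\le\frac\beta{s\upsilon}+C\sum_{j=1}^{\lceil\log_2n\rceil}\Psi\big(\Lambda(2^j)\big), \tag{13}$$
*where $C$ is an absolute constant.*

*Proof.* Write $m(a)=\min\{a,n-a\}$. By (2), level $0$ contributes at most $\beta/(s\upsilon)$ to $\mathbb E_{\mathbf 0}[T]$. The levels with $1\le m(a)\le1/s$ contribute at most $2/(s^2\kappa)\le3\Psi(\lambda)$.

Every other level $a<n$ satisfies $2^j\le m(a)<2^{j+1}$ for some $j\geq0$ with $1/(2s)<2^j\le n/2$. For each such $j$, split these levels into at most $40$ sets of diameter at most $2^j/20$. Fix one of these sets, $I$, and put $t^*=C_0\Psi(\Lambda(2^{j+2}))$.

Start the uncontrolled dynamics from any configuration with $A\in I$. By Proposition 2, with probability at least $1/4$ it reaches a level above $\max I+2^j/20$ by time $t^*$. Since $\rho\le e^{-2s}$, the probability that it later descends to $\max I$ is at most
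$$\rho^{2^j/20}\le e^{-1/20}.$$
So, with probability at least $c_0=(1-e^{-1/20})/4$, it stays above $I$ from time $t^*$ on.

The same holds for the controlled dynamics started at any stopping time. Indeed, link updates preserve the order between configurations and the control only creates novel nodes. The controlled process therefore dominates the uncontrolled one driven by the same link activations and outcomes.

Let $t_1$ be the first time at which $A\in I$, and let $t_{l+1}$ be the first such time not earlier than $t_l+t^*$. We have shown that $\mathbb P[t_{l+1}<\infty]\le(1-c_0)\,\mathbb P[t_l<\infty]$. All the time spent in $I$ lies in the intervals $[t_l,t_l+t^*]$, so its expectation is at most $t^*/c_0$.

Summing over $I$ and $j$ proves (13), because at most one index $j+2$ exceeds $\lceil\log_2n\rceil$, and its term equals the last term of (13). ∎

**Corollary 1.** *Under the assumptions of Theorem 2, there is a constant $C_\beta$, depending only on $\beta$, such that*
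$$\mathbb E_{\mathbf 0}[T]\le\frac\beta{s\upsilon}+C_\beta\,\ln n\,\sqrt{\frac{\ln(2+\kappa/\lambda)}{\kappa\lambda}}. \tag{14}$$
*In particular, (14) holds for the policy that controls one node at rate $\upsilon$ when $X(t)=\mathbf 0$ and is idle otherwise. This policy has $\mathbb E_{\mathbf 0}[J]\le\beta/s$.*

*Proof.* Each term of the sum in (13) is at most $\Psi(\lambda)$. Testing $\lambda$ on the indicator of a minimum cut gives $\lambda\le2\kappa$. Hence $\ell(\lambda)=O(\ln(2+\kappa/\lambda))=O(\kappa/\lambda)$, and the second term of $\Psi(\lambda)$ is at most a constant times the first. The cost of the stated policy is $\upsilon T_0$, which is bounded in expectation by (2). ∎

**Remark 2.** When $\lambda$ and $\kappa$ have the same order, (14) recovers the order $\ln n/\lambda$ of the conductance bound. On the ring with unit weights, $\kappa=2$ and $\lambda$ has order $n^{-2}$. There the policy of Corollary 1 keeps $B(t)\le2$, and so it needs time of order $n$. The power of $\lambda$ in (14) therefore cannot be improved.

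Letting $\upsilon\to\infty$ shows that the last term of (14) also bounds the expected absorption time of the uncontrolled dynamics started from one novel node. This covers the continuous-time Moran process of [3] with fitness $r>1$ on an undirected $\Delta$-regular graph, which corresponds to link weights $(1+r)/\Delta$ and $\beta=r/(1+r)$.

## IV. The Effect of Adding Links

We measure the worst slowdown by
$$\Gamma_\beta(n)=\sup\frac{\tau_\beta(W',u)}{\tau_\beta(W,u)}.$$
The supremum is over connected weighted graphs with at most $n$ nodes, weight matrices $W'\ge W$ on the same nodes, and constant controls $u\ne\mathbf 0$.

### A. The Two Extreme Cases

**Proposition 3.** *For every $n\geq2$, we have $\Gamma_1(n)=1$ and $\Gamma_{1/2}(n)\le1+\ln n$.*

*Proof.* For $\beta=1$, additional link activations only create novel nodes. The process with weights $W'$ thus dominates the one with weights $W$.

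For $\beta=1/2$, formula (3) holds with $s=0$ and gives $\mathbb E_{\mathbf 0}[z(t)]=e^{-tL_u/2}\mathbf 1$. Let $\mu$ be the smallest eigenvalue of $L_u$, which has a nonnegative eigenvector. Taking inner products with this eigenvector and with $\mathbf 1$, we find
$$e^{-\mu t/2}\le\mathbb P[T>t]\le ne^{-\mu t/2}.$$
Hence $2/\mu\le\tau_{1/2}(W,u)\le2(1+\ln n)/\mu$. The claim follows because $\mu$ is nondecreasing in $W$. ∎

### B. A Fundamental Example

Fix $\beta\in(1/2,1)$, and put $q=\rho^{-1/4}>1$ and $K=\lceil4/\rho\rceil$. Given integers $D\ge1$ and $p\ge2$, let $w_j=\lceil q^j\rceil$ and $k=w_D$. Define
$$d_0=2k+w_1,\qquad d_j=w_j+w_{j+1}\quad(0<j<D),\qquad d_D=w_D,\qquad P=K\sum_{j=0}^Dd_j .$$

**The network $W$** is a tree made of $p$ blocks. Block $i$ contains the *inner nodes* $(i,0),\dots,(i,D)$ and $P$ *leaves*. The links are the following:

- a backbone link of weight $k$ between $(i,0)$ and $(i+1,0)$, for $i<p$;
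- a link of weight $w_j$ between $(i,j-1)$ and $(i,j)$, for $1\le j\le D$;
- a link of weight $1$ between $(i,D)$ and each leaf of block $i$.

The links from $(i,j)$ to other inner nodes thus have total weight at most $d_j$.

**The network $W'$** is obtained by adding links of weight $1$. For each $i$ and each $j<D$, join $(i,j)$ to $Kd_j$ leaves of block $i$, using each leaf at most once. This multiplies each weighted degree by at most $2K+1$.

In both networks the control is $u=\delta^{(o)}$, where $o=(1,0)$. Since $P=\Theta(k)=\Theta(q^D)$, there are $n=\Theta(pk)$ nodes.

All weights are integers not exceeding $k$, so the pair also has an **unweighted version**. Replace each node by $k$ copies, and each link of weight $w$ by a $w$-regular bipartite graph with unit weights. Use the same bipartite graphs for the links common to $W$ and $W'$, and control each copy of $o$ at rate $1$. The backbone links become complete bipartite graphs, so we obtain two connected simple graphs with $n=\Theta(pk^2)$ nodes.

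In $W$, the backbone barely feels the leaves, and the novel state crosses it in time of order $p/k$. In $W'$, a backbone node cannot hold the novel state until a sizable fraction of its leaves has changed, which takes time of order $1$ per block. The following result makes this precise. It is proved in Appendix B.

**Proposition 4.** *There are constants $c,C>0$, depending only on $\beta$, such that in both versions of the example*
$$\tau_\beta(W,u)\le C\,(p/k+\ln n),\qquad \tau_\beta(W',u)\ge c\,p .$$
*Moreover, $\max_x\mathbb E_{\mathbf 0}[\sigma_x(\infty)]$ is at most $C(1+p/k)$ for $W$ and at least $c\,p$ for $W'$.*

### C. The Worst Slowdown

**Theorem 3.** *For every $\beta\in(1/2,1)$ there is $c_\beta>0$ such that, for all $n\ge2$,*
$$c_\beta\sqrt{\frac n{\ln n}}\le\Gamma_\beta(n)\le12\sqrt{\frac ns}+\frac{1+\ln n}s. \tag{15}$$
*If both networks are required to be unweighted simple graphs, the worst slowdown is still at least $c_\beta\,(n/\ln n)^{1/3}$.*

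*Proof.* Let $R$ and $R'$ be the resistances for $W$ and $W'\ge W$. The lower bound in (7) gives $R'\le R\le\tau_\beta(W,u)$. The upper bound in (7), applied to $W'$, then gives the upper bound in (15).

For the lower bounds, take $p=k\lceil\ln k\rceil$ in the example. Proposition 4 gives a slowdown of at least a constant times $k$. The number of nodes is $\Theta(k^2\ln k)$ in the weighted version and $\Theta(k^3\ln k)$ in the unweighted one. The sizes obtained for consecutive values of $D$ have bounded ratio, so the claims hold for all large $n$. Small values of $n$ are covered by taking $W'=W$ and decreasing $c_\beta$. ∎

The general lower bounds of [2] are obtained by replacing $\beta$ with $1$. We can now quantify how much this reduction may lose.

**Corollary 2.** *For $\beta\in(1/2,1)$, the supremum of $\tau_\beta(W,u)/\tau_1(W,u)$, over connected weighted graphs with at most $n$ nodes and constant controls $u\neq\mathbf 0$, satisfies both bounds in (15).*

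*Proof.* The resistance $R$ is nondecreasing in $\beta$, so the upper bound follows from (7). In the example, $\tau_1(W',u)\le\tau_1(W,u)\le\tau_\beta(W,u)$, by Proposition 3 and the monotonicity in $\beta$ [2, Lemma 2]. Hence the ratio for $W'$ is at least the slowdown from $W$ to $W'$. ∎

**Remark 3.** Take $p=k$ in the weighted example. Summing resistances along the tree gives $R'\le R=O(1)$, while $\tau_\beta(W',u)$ has order at least $\sqrt n$. So the order of the upper bound in Theorem 1 is attained for every $\beta\in(1/2,1)$.

One may also measure performance by $\max_i\mathbb E_{\mathbf 0}[\sigma_i(\infty)]$, the longest expected time that a node spends in the original state. By (5), (8), and Proposition 4 with $p=k$, the worst slowdown for this index is exactly $\Theta(\sqrt n)$.

## V. Discussion and Conclusion

Under a constant control, new links are harmless when the novel state always wins, and they cost at most a logarithmic factor when it has no advantage. For every fixed intermediate advantage, they can slow the spread on a weighted network by a factor $n^{1/2-o(1)}$, and never by more than $O(\sqrt n)$. The energy identity behind this limit also shows that, in units of the minimum cut and up to logarithms, an advantaged state spreads within the square root of the relaxation time.

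Several questions remain open. The two sides of (15) differ by a factor $\sqrt{\ln n}$. For unweighted graphs, we only know that the exponent of the worst slowdown lies between $1/3$ and $1/2$. We do not know whether the factor $\sqrt{\ln(2+\kappa/\lambda)}$ in (14) is needed. Finally, Theorem 3 keeps the control fixed, and it would be interesting to determine how much of the slowdown remains when a feedback policy with a given budget is redesigned for the new network.

## Appendix

### A. Proof of Lemma 2

We use the theorem of Nash-Williams and Tutte [16], [17] in the following form: every $2l$-edge-connected multigraph contains $l$ edge-disjoint spanning trees.

For a large integer $\nu$, replace link $\{i,j\}$ by $\lceil\nu W_{ij}\rceil$ parallel edges. The resulting multigraph contains $\lfloor\nu\kappa/2\rfloor$ edge-disjoint spanning trees. Choose one of them uniformly, and take a subsequential limit of its law as $\nu\to\infty$. This gives a random spanning tree $\mathcal T$ of $\mathcal G$ with
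$$\mathbb P[\{i,j\}\in\mathcal T]\le2W_{ij}/\kappa. \tag{16}$$

Root $\mathcal T$ at a fixed node. Give the nodes independent labels: *copy* with probability $1-\varepsilon$, *in* with probability $\varepsilon^2$, and *out* with probability $\varepsilon(1-\varepsilon)\ge\varepsilon^2$. For each node $i$, follow the path from $i$ to the root, starting with $i$ itself. Put $i\in Y$ if this path contains a label other than *copy* and the first such label is *in*. Let $\pi$ be the law of $Y$.

Fix $S$ and $\mathcal T$, and let $e_{\mathcal T}$ be the number of links of $\mathcal T$ that leave $S$. Let $E$ be the event that

- every node of $S$ whose parent is in $S$ is labeled *copy*;
- every other node of $S$ is labeled *in*;
- every node outside $S$ whose parent is in $S$ is labeled *out*.

At most $1+e_{\mathcal T}$ nodes are of the last two types. Since $\ln(1-\varepsilon)\ge-2\varepsilon$,
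$$\ln\mathbb P[E\mid\mathcal T]\ge-2\varepsilon|S|-2(1+e_{\mathcal T})\ln(1/\varepsilon).$$

On $E$ we have $S\subseteq Y$. From a node $i\notin S$, the path to the root visits only unconstrained nodes until it ends or meets a node forced to be *out*. An unconstrained label, given that it is not *copy*, is *in* with probability $\varepsilon$. Hence $\mathbb P[i\in Y\mid E,\mathcal T]\le\varepsilon$, and
$$\mathbb E[v_Y\mid E,\mathcal T]\ge v_S-\varepsilon\|v\|_1.$$
Restricting to $E$ and applying Jensen's inequality, we get
$$\ln\mathbb E[e^{v_Y}\mid\mathcal T]\ge v_S-\varepsilon\|v\|_1-2\varepsilon|S|-2(1+e_{\mathcal T})\ln(1/\varepsilon).$$

By (16) and $\zeta(S)\ge\kappa$, we have $\mathbb E[1+e_{\mathcal T}]\le3\zeta(S)/\kappa$. Averaging over $\mathcal T$ and applying Jensen's inequality again proves (9). ∎

### B. Proof of Proposition 4

Constants $c,C>0$ depend only on $\beta$ and may change between occurrences. We use the comparison principle for linear differential inequalities whose matrix has nonnegative off-diagonal entries. We first treat the weighted version.

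*Fast spread on $W$.* Root the tree at $o$. For $x\neq o$, let $x^-$ be the parent of $x$ and let $\omega_x=W_{xx^-}$. Put $\omega_o=1/\beta$, and use the convention $f_{o^-}=0$ for every vector $f$. Define
$$(Qf)_x=\beta\omega_x(f_{x^-}-f_x)+(1-\beta)\sum_{y:\,y^-=x}\omega_y(f_y-f_x).$$
A neighbor $y$ contributes
$$W_{xy}\big[(1-\beta)z_y(1-z_x)-\beta z_x(1-z_y)\big]$$
to the drift of $z_x$. The bracket is at most $\alpha(z_y-z_x)$ for every $\alpha\in[1-\beta,\beta]$. Taking $\alpha=\beta$ for the parent and $\alpha=1-\beta$ for the children gives
$$\tfrac d{dt}\mathbb E[z]\le Q\,\mathbb E[z]. \tag{17}$$

Put $\gamma=\sqrt\rho=q^{-2}$, and define recursively
$$m_x=1+\gamma\sum_{y:\,y^-=x}m_y .$$
At a leaf, $m_x/\omega_x=1$. For $j\ge1$, we have $m_{(i,j)}\le(1-\gamma)^{-1}+P\gamma^{D-j}$. Since $P\le Cq^D$, this gives
$$\frac{m_{(i,j)}}{\omega_{(i,j)}}\le C\big(q^{-j}+q^{-(D-j)}\big).$$
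It also gives $m_{(i,1)}\le C$, and hence $m_{(i,0)}\le C$ by summing a geometric series along the backbone. Thus $m_x/\omega_x\le C$ at every node, and the sum of $m_x/\omega_x$ along any path to the root is at most $C(1+p/k)$.

Let $\eta_x=\eta\, m_x/\omega_x$, where $\eta>0$ depends only on $\beta$ and is small enough that $1+\eta_x\le1/\gamma$ for all $x$. Let $f_x$ be the product of $1+\eta_y$ over the nodes $y$ of the path from $x$ to $o$, endpoints included. Then $1\le f_x\le e^{C(1+p/k)}$. Using $1-\beta=\beta\gamma^2$, we find
$$\frac{(Qf)_x}{f_x}\le-\frac{\beta\omega_x\eta_x}{1+\eta_x}+\beta\gamma^2\sum_{y:\,y^-=x}\omega_y\eta_y\le-\beta\eta\gamma\Big(m_x-\gamma\sum_{y:\,y^-=x}m_y\Big)=-\beta\eta\gamma .$$
Comparison with (17) yields
$$\mathbb E_{\mathbf 0}[z_x(t)]\le e^{-\beta\eta\gamma t}f_x\le e^{C(1+p/k)-ct}.$$
Integrating the minimum of this bound and $1$ gives $\mathbb E_{\mathbf 0}[\sigma_x(\infty)]\le C(1+p/k)$. Similarly, $\mathbb P[T>t]\le\min\{1,ne^{C(1+p/k)-ct}\}$ gives the bound on $\tau_\beta(W,u)$.

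*Slow spread on $W'$.* A neighbor $y$ contributes
$$W'_{xy}\big[\beta X_y-(1-\beta)X_x-sX_xX_y\big]$$
to the drift of $X_x$. Therefore
$$\tfrac d{dt}\mathbb E[X]\le Q'\,\mathbb E[X]+u,\qquad (Q'g)_x=\beta\sum_yW'_{xy}(g_y-\rho g_x). \tag{18}$$
Let $g$ equal $2^{-i}$ on the inner nodes of block $i$, and $(\rho/2)\,2^{-i}$ on its leaves.

An inner node $x=(i,j)$ is linked to inner nodes with total weight at most $d_j$, and these nodes have $g_y\le2g_x$. It is also linked to at least $Kd_j$ leaves of its own block. Hence
$$(Q'g)_x\le\beta d_j\,(2-K\rho/2)\,g_x\le0 .$$
A leaf $x$ has at most two neighbors, each with $g_y=2g_x/\rho$, so $(Q'g)_x\le4g_x/\rho$. Finally, $u\le2g$.

With $\chi=2+4/\rho$, the vector $e^{\chi t}g$ is thus a supersolution of (18), and
$$\mathbb E_{\mathbf 0}[X_{(p,0)}(t)]\le2^{-p}e^{\chi t}.$$
This is at most $1/2$ for $t\le(p-1)(\ln2)/\chi$. It follows that
$$\tau_\beta(W',u)\ge\mathbb E_{\mathbf 0}[\sigma_{(p,0)}(\infty)]\ge\frac{(p-1)\ln2}{2\chi}\ge c\,p .$$

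*The unweighted version.* Give each copy of $x$ the values $f_x$ and $g_x$. In the derivation of (17), take $\alpha=\beta$ on links to copies of the parent and $\alpha=1-\beta$ on links to copies of the children. Each copy of $x$ has exactly $W_{xy}$ neighbors among the copies of $y$ in the first graph, and $W'_{xy}$ in the second. The values of $Qf$ and $Q'g$ are therefore unchanged, and both arguments apply as written. ∎

## References

[1] E. Lieberman, C. Hauert, and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, 2005.

[2] L. Zino, G. Como, and F. Fagnani, "Fast spread in controlled evolutionary dynamics," arXiv:1910.04718.

[3] J. Díaz, L. A. Goldberg, D. Richerby, and M. Serna, "Absorption time of the Moran process," arXiv:1311.7631.

[4] P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec, and F. Mallmann-Trenn, "Bounds on the voter model in dynamic networks," in *Proc. ICALP*, 2016.

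[5] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

[6] A. E. Motter and M. Timme, "Antagonistic phenomena in network dynamics," arXiv:1808.00165.

[7] L. Ciardo, "The Braess' paradox for pendant twins," arXiv:1909.12549.

[8] O. Louidor, R. J. Tessler, and A. Vandenberg-Rodes, "The Williams Bjerknes model on regular trees," arXiv:1211.5694.

[9] R. Lyons, R. Pemantle, and Y. Peres, "Resistance bounds for first-passage percolation and maximum flow," *J. Combin. Theory Ser. A*, vol. 86, 1999.

[10] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, vol. 38, 1985.

[11] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[12] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

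[13] D. R. Karger, "Minimum cuts in near-linear time," *J. ACM*, vol. 47, 2000.

[14] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Random spanning trees and the prediction of weighted graphs," *J. Mach. Learn. Res.*, vol. 14, 2013.

[15] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[16] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[17] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.
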